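# Exact Direct Policy Search in Finite MDPs with Nearly Linearly Many Comparisons at Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential classification-based optimization was introduced to save evaluations in direct policy search. Its existing guarantees are conditional on the quality of the learned classifiers, and do not determine how many evaluations a reinforcement learning problem requires. We determine this number, up to logarithmic factors, for finite Markov decision processes with a fixed discount factor. We assume noise-free comparisons of expected returns, a known start distribution with full support, and randomized policies that may use a separate rule at the first step. With $n$ state-action pairs and discount factor $\gamma$, a sequential algorithm that shrinks a box of policies finds an *exactly* optimal policy, with high probability, in $\tilde O(n/(1-\gamma)^2)$ evaluations. The bound does not depend on the rewards, the transition probabilities, or the gaps between actions. The classical analysis of policy iteration gives a bound quadratic in $n$. We also prove that $\tilde\Omega(n)$ evaluations are necessary, even if returns are observed exactly. Finally, an exact comparison-based algorithm with batches of size $m$ needs $\tilde\Omega(m|S|)$ evaluations, where $S$ is the state set. For a fixed discount factor and number of actions, sequential updating therefore saves a factor of $m$, up to logarithms.

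## Introduction

Direct policy search treats reinforcement learning as black-box optimization: the learner submits policies and is told only how well they perform. Hu, Qian, and Yu (2017) proposed SRACOS for this task. Like its predecessor RACOS (Yu, Qian, and Hu 2016), it labels solutions as positive or negative and samples from an axis-parallel box. Unlike RACOS, it revises the box after every evaluation. Two questions underlie that proposal. How many evaluations does policy search need? How much is gained by making them one at a time?

The existing theory leaves both open. The bounds of Hu, Qian, and Yu assume conditions on the classifiers produced during the run, and their comparison of the two modes is a comparison of upper bounds. Han et al. (2025) identified weaknesses in these bounds and replaced one of the conditions. Hashimoto, Yadlowsky, and Duchi (2018) proved guarantees in terms of the VC dimension and disagreement coefficient of the sublevel sets. None of these analyses uses the fact that the objective is the return of a Markov decision process (MDP).

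The closest guarantees for exact solutions come from planning. Ye (2011) showed that, at fixed discount, policy iteration terminates after a number of iterations that is polynomial in the size of the MDP and independent of its numerical data. Hansen, Miltersen, and Zwick (2013) and Scherrer (2016) reduced this number to $O(n)$ for $n$ state-action pairs. An iteration can be carried out with $O(n)$ policy comparisons, which gives $O(n^2)$ evaluations. Ju and Lan (2024) obtained strongly polynomial policy gradient methods, and Graur, Sidford, and Tu (2026) used randomization to speed up exact planning from a known model. We know of no earlier bound on the number of evaluations that is independent of the numerical data and subquadratic in the number of states.

In this paper we show that nearly linearly many evaluations suffice. Our setting is a finite MDP with noise-free evaluations, a known start distribution of full support, and randomized policies that may treat the first step separately. We prove three results.

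- A new sequential algorithm, SEQBOX, identifies all optimal actions with high probability in $\tilde O(n/(1-\gamma)^2)$ evaluations. It only needs to know whether a submitted policy is better than, worse than, or tied with its current policy.
- Every exact algorithm needs $\tilde\Omega(n)$ evaluations, so SEQBOX is optimal up to logarithms at fixed discount.
- Every exact comparison-based algorithm with a polynomial budget needs nearly as many batches as there are states.

The main new ingredient is a counting argument. SEQBOX picks an action with probability proportional to the absolute value of its advantage, and labels it with the sign. With high probability, over the *entire* run, no action receives many positive labels and no optimal action receives many negative labels. This holds however many numerical scales the MDP contains.

Several components are borrowed. Multiplicative weights at each state go back to Even-Dar, Kakade, and Mansour (2009); see also Agarwal et al. (2021). Sampled multiplicative updates appear in Grigoriadis and Khachiyan (1995), and our counting is in the spirit of mistake bounds (Littlestone 1988). Exploratory starts and first-step deviations are standard (Kakade and Langford 2002; Lagoudakis and Parr 2003). Our sampler adapts random rescaling from streaming algorithms (Andoni, Krauthgamer, and Onak 2011; Jayaram and Woodruff 2018).

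The following sections give the background, the algorithm with its query complexity, and the conclusion. All proofs are in the appendix.

## Background

An MDP has a finite state set $S$, a finite action set $A$ with $|A|\ge2$, transition distributions $P_{sa}$, real rewards $R(s,a)$, a discount factor $\gamma\in(0,1)$, and a start distribution $\mu$. We write
$$n=|S||A|,\qquad H=\frac1{1-\gamma}.$$
A *rule* assigns a distribution over actions to each state. A *policy* is a sequence of rules $\pi=(\pi_0,\pi_1,\dots)$, one per time step, and its return is
$$f(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big],\qquad s_0\sim\mu .$$
A stationary policy is identified with its single rule. We write $(\sigma,\pi)$ for the policy that uses the rule $\sigma$ at time $0$ and the stationary policy $\pi$ afterwards. SEQBOX submits only policies of this form, while the lower bounds allow arbitrary sequences of rules.

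For stationary $\pi$, let $V^\pi(s)$ be the return from $s$, and let $Q^\pi(s,a)=R(s,a)+\gamma\langle P_{sa},V^\pi\rangle$. Let $V^*$ and $Q^*$ be their optimal counterparts. The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and the pair is *optimal* if its gap is zero. We use the following standard facts (Puterman 1994): $V^*\ge V^\pi$; gaps are nonnegative; every state has an optimal action; and a stationary policy has value $V^*$ if and only if it uses only optimal pairs.

A search algorithm knows $S,A,\gamma,\mu$, but not $P$ or $R$, and it never sees trajectories. A *value-based* algorithm observes $f$ at each submitted policy. A *comparison-based* algorithm observes only the ranking, with ties, of the policies submitted so far. RACOS and SRACOS use only such rankings. A *batch* is a group of policies submitted before any feedback on them is received.

## Sequential Box Search

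### Algorithm

SEQBOX maintains a nonempty set $A_s\subseteq A$ of *active* actions at every state. Its hypothesis is the box $\prod_sA_s$. Positive weights on the active actions define the current stationary policy $\pi$. Define the advantage vector $x\in\mathbb R^n$ by
$$x(s,a)=\begin{cases}Q^\pi(s,a)-V^\pi(s),&a\in A_s,\\0,&a\notin A_s.\end{cases}$$
The algorithm cannot see $x$, and accesses it through two sub-procedures.

The first, $\texttt{Probe}(\pi,c)$, returns $\operatorname{sign}\langle c,x\rangle\in\{-1,0,1\}$ for a given $c\in\mathbb R^n$. It sets the inactive coordinates of $c$ to zero and forms
$$\bar c(s,a)=c(s,a)-\pi(a|s)\sum_{a'}c(s,a'),\qquad \sigma(a|s)=\pi(a|s)+\lambda\frac{\bar c(s,a)}{\mu(s)} .$$
The entries of $\bar c$ sum to zero at each state and vanish outside the support of $\pi$. So the algorithm can choose $\lambda>0$ small enough that $\sigma$ is a rule. Then
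$$f(\sigma,\pi)-f(\pi)=\lambda\sum_{s,a}\bar c(s,a)Q^\pi(s,a)=\lambda\langle c,x\rangle .$$
A probe thus costs one evaluation: it classifies one policy from the box against the current policy. Two probes compare the absolute values of two linear forms $u,v$ in $x$, since $u^2-v^2=(u-v)(u+v)$.

The second sub-procedure, `Select`, uses probes to draw a pair with probability proportional to $|x(s,a)|$, up to a small failure probability. Algorithm 1 gives the main loop, in which $e_{sa}$ is a coordinate vector.

**Algorithm 1** SEQBOX

**Input:** $S,A,\gamma,\mu$, and a failure probability $\delta$.

**Procedure:**
1. Let $\eta=1/(4H)$, $L=\lceil9H^2\ln(4n|A|/\delta)\rceil$, and $\delta'=\delta/(4nL)$
2. Let $A_s=A$ and $w(s,a)=1$ for all $s,a$
3. **for** $t=1$ to $2nL$ **do**
4. &emsp;Let $\pi(a|s)\propto w(s,a)$ on $A_s$ for each $s$, and evaluate $\pi$
5. &emsp;$(s,a)=\texttt{Select}(\pi,\delta')$
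6. &emsp;$y=\texttt{Probe}(\pi,e_{sa})$; **if** $y=0$ **then** exit the loop
7. &emsp;Give $(s,a)$ the label $y$, and multiply $w(s,a)$ by $1+\eta y$
8. &emsp;**if** $(s,a)$ has received $L$ negative labels **then** remove $a$ from $A_s$
9. **end for**
10. **return** the box $\prod_sA_s$

Line 8 shrinks the box by counting labels, so no gap is ever estimated. All earlier evaluations are retained through the weights and the counts.

Algorithm 2 gives `Select`, with pairs indexed by $i$. Random rescaling makes one coordinate stand out, and repeated halving locates it. Every comparison in lines 5 and 8 takes two probes.

**Algorithm 2** `Select`

**Input:** the current policy $\pi$, and a failure probability $\delta'$.

**Procedure:**
1. Let $K=2\ln(6/\delta')$; draw independent $E_i\sim\mathrm{Exp}(1)$, and write $z_i=x_i/E_i$
2. **repeat** $\lceil32K^2\rceil$ times
3. &emsp;Draw independent $\xi_i$, equal to $+1$ and $-1$ with probability $1/(64K)$ each, and to $0$ otherwise
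4. &emsp;Let $I$ be the set of all pairs
5. &emsp;**while** $|I|>1$, split $I$ into two nearly equal halves, and keep a half on which $|\sum\xi_iz_i|$ is largest
6. &emsp;Record the remaining index
7. **end repeat**
8. **return** a recorded index with the largest $|z_i|$

### Query complexity

We use the zero-error, worst-case version of the $(\epsilon,\delta)$-query complexity considered by Hu, Qian, and Yu (2017).

**DEFINITION 1** (Exact query complexity)
*Fix $S,A,\gamma,\mu$. An algorithm is $\delta$-exact with $T$ queries if, for every $P$ and $R$, it evaluates at most $T$ policies and outputs an optimal deterministic stationary policy with probability at least $1-\delta$.*

**THEOREM 1**
*Let $\mu$ be known and have full support, and let $0<\delta<1$. On every finite MDP, SEQBOX evaluates*
$$O\Big(nH^2\log^4\frac{nH}{\delta}\Big)$$
*randomized policies of the form $(\sigma,\pi)$, and uses only exact comparisons of their returns. With probability at least $1-\delta$, each returned set $A_s$ is exactly the set of optimal actions at $s$. Outputting any element of the box is therefore $\delta$-exact.*

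The hidden constant is absolute. In particular, the bound involves neither the smallest gap nor the smallest entry of $\mu$, and ties between optimal actions are allowed. The MDP has about $n|S|$ unknown real parameters. At fixed discount, SEQBOX thus solves a large MDP with far fewer comparisons than the model has parameters.

The nearly linear dependence on $n$ is necessary even under stronger feedback.

**THEOREM 2**
*Let $\mu$ be uniform. Every value-based algorithm that is $\frac13$-exact with $T$ queries satisfies*
$$T\ge\frac{n}{144\ln(12|A|)} .$$

The proof applies the adaptive sensing argument of Arias-Castro, Candès, and Davenport (2013). We next turn to batches.

**THEOREM 3**
*Let $\mu$ be uniform and $|S|\ge2$. If a comparison-based algorithm is $\frac13$-exact with $T$ queries made in at most $B$ batches, then*
$$B\ge\frac{|S|-1}{\lceil\log_{|A|}(8T^3)\rceil}.$$

The proof reveals a hidden solution one block at a time, as in lower bounds for parallel optimization (Nemirovski 1994). Huang et al. (2022) proved a bound of similar form on the number of policy deployments, which grows with the horizon. Ours grows with the number of states at every fixed discount factor. It concerns exact optimality, and its hard instances have very small gaps.

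Together, the theorems compare the two modes by their actual worst-case costs.

**COROLLARY 1**
*Fix $|A|$ and $\gamma$, let $\mu$ be uniform and $|S|\ge2$, and consider $\frac13$-exact comparison-based algorithms. In the sequential mode, $O(|S|\log^4|S|)$ queries suffice and $\Omega(|S|)$ are necessary. If every batch contains at least $m$ policies, then $\Omega(m|S|/\log(m|S|))$ queries are necessary.*

In this setting, a batch of polynomial size is worth only polylogarithmically many sequential evaluations. In particular, a comparison-based method that tests all coordinates in every batch needs nearly quadratically many evaluations.

## Conclusion

At fixed discount, exact direct policy search in a finite MDP takes $\tilde\Theta(n)$ evaluations, given noise-free comparisons, a known start distribution of full support, and randomized policies with a separate first-step rule. The bound is attained by labeling actions and shrinking a box. With a fixed number of actions, batches of size $m$ raise the cost of comparison-based search by a factor of $m$, up to logarithms.

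The upper bound is for SEQBOX, and we make no such claim for SRACOS or for neural policy classes. We do not know whether stationary queries alone suffice, or whether the factor $H^2$ can be removed. Noisy returns pose a different problem, since small gaps then become costly to detect; Zhuo, Gupta, and Nagarajan (2026) study regret under that feedback.

## References

Agarwal, A.; Kakade, S. M.; Lee, J. D.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research* 22.

Andoni, A.; Krauthgamer, R.; and Onak, K. 2011. Streaming algorithms via precision sampling. In *FOCS*.

Arias-Castro, E.; Candès, E. J.; and Davenport, M. A. 2013. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59(1).

Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research* 34(3).

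Graur, A.; Sidford, A.; and Tu, T.-W. 2026. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.

Grigoriadis, M. D., and Khachiyan, L. G. 1995. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters* 18(2).

Han, T.; Li, J.; Guo, Z.; and Jin, Y. 2025. Scalable acceleration for classification-based derivative-free optimization. In *AAAI*. arXiv:2309.11036.

Hansen, T. D.; Miltersen, P. B.; and Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM* 60(1).

Hashimoto, T. B.; Yadlowsky, S.; and Duchi, J. C. 2018. Derivative free optimization via repeated classification. In *AISTATS*.

Hu, Y.-Q.; Qian, H.; and Yu, Y. 2017. Sequential classification-based optimization for direct policy search. In *AAAI*.

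Huang, J.; Chen, J.; Zhao, L.; Qin, T.; Jiang, N.; and Liu, T.-Y. 2022. Towards deployment-efficient reinforcement learning: Lower bound and optimality. arXiv:2202.06450.

Jayaram, R., and Woodruff, D. P. 2018. Perfect $L_p$ sampling in a data stream. In *FOCS*.

Ju, C., and Lan, G. 2024. Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Lagoudakis, M. G., and Parr, R. 2003. Reinforcement learning as classification: Leveraging modern classifiers. In *ICML*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

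Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research* 41(3).

Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research* 36(4).

Yu, Y.; Qian, H.; and Hu, Y.-Q. 2016. Derivative-free optimization via classification. In *AAAI*.

Zhuo, Z.; Gupta, A.; and Nagarajan, V. 2026. Learning Markov decision processes under fully bandit feedback. arXiv:2602.02260.

## Appendix

### Proof of Theorem 1

We first analyze the sampler and then count labels.

**LEMMA 1**
*`Select` uses $O(K^2\log n)$ probes. If $x\ne0$, then $i^*=\arg\max_i|z_i|$ satisfies $\Pr(i^*=i)=|x_i|/\|x\|_1$, and `Select` returns $i^*$ with probability at least $1-\delta'$.*

*Proof.* Each trial uses at most $2\lceil\log_2n\rceil$ probes, and line 8 uses at most two more per trial. This gives the count.

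The procedure is invariant under positive scaling of $x$, so assume $\|x\|_1=1$. Coordinates with $x_i=0$ contribute nothing to the sums below. The other variables $1/|z_i|=E_i/|x_i|$ are independent exponentials with rates $|x_i|$. Their minimum $g$ is therefore $\mathrm{Exp}(1)$, and it is attained at $i$ with probability $|x_i|$.

Condition on $i^*$ and $g$, and put $\alpha_i=g|x_i|$. By memorylessness, $E_i=\alpha_i+E_i'$ for $i\ne i^*$, with independent $E_i'\sim\mathrm{Exp}(1)$. The variables
$$r_i=\frac{z_i^2}{z_{i^*}^2}=\Big(\frac{\alpha_i}{\alpha_i+E_i'}\Big)^2\in[0,1]$$
are then independent, with conditional means at most $\int_0^\infty\alpha_i^2(\alpha_i+u)^{-2}du=\alpha_i$. Since $e^{r/2}\le1+2r/3$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac12\sum_{i\ne i^*}r_i\Big)\le\mathbb E\,e^{2g/3}=3 .$$
By Markov's inequality, except with probability $3e^{-K/2}=\delta'/2$,
$$\sum_{i\ne i^*}z_i^2\le Kz_{i^*}^2. \tag{1}$$

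Fix $z$ satisfying (1) and consider one trial, with the splits made by a fixed rule. Let $I_0\supset I_1\supset\dots\supset\{i^*\}$ be the sets of the halving tree that contain $i^*$, and put
$$Y_j=\sum_{i\in I_j\setminus\{i^*\}}\xi_iz_i .$$
In reverse order, these are partial sums of independent centered variables. By (1), their total variance is at most $z_{i^*}^2/32$. Kolmogorov's maximal inequality gives $\max_j|Y_j|<|z_{i^*}|/4$ with probability at least $1/2$. Independently, $\xi_{i^*}\ne0$ with probability $1/(32K)$.

Suppose both events occur. At every split, the half containing $i^*$ has absolute sum greater than $\frac34|z_{i^*}|$, and the other half has absolute sum $|Y_j-Y_{j+1}|<\frac12|z_{i^*}|$. So the trial records $i^*$.

Each trial therefore succeeds with probability at least $1/(64K)$, and all trials fail with probability at most $e^{-K/2}<\delta'/2$. If $i^*$ is recorded, line 8 returns it. ∎

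Define the *ideal run* as Algorithm 1 with `Select` always returning $i^*$ when $x\neq0$. It exits the loop at line 6 exactly when $x=0$. Otherwise it picks $(s,a)$ with probability $|x(s,a)|/Z$, where $Z=\|x\|_1$.

We *watch* at most $2n$ counters: the number of positive labels of each pair, and the number of negative labels of each optimal pair.

**LEMMA 2**
*In the ideal run, with probability at least $1-\delta/2$, no watched counter reaches $L$.*

*Proof.* Freeze the run when it ends, or when a watched counter first reaches $L$. In the latter case freeze it before line 8. The frozen run never removes an optimal pair.

*Step 1: the rate of a counter.* For the current policy put $W=V^*-V^\pi\ge0$. Every active pair satisfies
$$x(s,a)=-\Delta(s,a)+W(s)-\gamma\langle P_{sa},W\rangle. \tag{2}$$
Thus $x(s,a)\le W(s)$ for every pair, and $-x(s,a)\le\langle P_{sa},W\rangle$ for every optimal pair.

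Fix a watched counter $N$ belonging to a pair $(s,a)$. Let $q$ be the point mass at $s$ if $N$ counts positive labels, and let $q=P_{sa}$ otherwise. The distribution $q$ does not change during the run. Conditionally on the past,
$$\Pr(N\text{ increases in this iteration})\le\frac{\langle q,W\rangle}{Z}. \tag{3}$$

*Step 2: a potential for this counter.* Fix an optimal action $a_s^*$ at every state, and let $P^*$ be the stochastic matrix with rows $P_{sa_s^*}$. Since $\eta=(1-\gamma)/4$, we have $1-2\eta-\gamma=2\eta>0$. Define
$$\beta^\top=2\eta\,q^\top\big((1-2\eta)I-\gamma P^*\big)^{-1}. \tag{4}$$
The Neumann series shows that $\beta\ge0$, and multiplying by the all-ones vector shows that $\sum_s\beta_s=1$. Let
$$\Psi=\prod_s\pi(a_s^*|s)^{-\beta_s}.$$
Then $\Psi\ge1$ always, and $\Psi=|A|$ initially. Removing a non-optimal action cannot increase $\Psi$. It therefore suffices to study the value $\Psi'$ immediately after line 7.

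*Step 3: the drift of the potential.* If $(s,a)$ receives the label $y$, then $\Psi'/\Psi=F_{sa}^{\beta_s}$, where
$$F_{sa}=\frac{1+\eta y\,\pi(a|s)}{1+\eta y\,\mathbb I[a=a_s^*]}\le\frac1{1-\eta}.$$
Because $0\le\beta_s\le1$,
$$\frac{\Psi'}{\Psi}\le\frac1{1-\eta}\qquad\text{and}\qquad\frac{\Psi'}{\Psi}\le1+\beta_s(F_{sa}-1). \tag{5}$$

Fix $s$, and abbreviate $p=\pi(a_s^*|s)$ and $u=x(s,a_s^*)$. The label of $(s,a)$ is $y=\operatorname{sign}x(s,a)$. So for $a\ne a_s^*$,
$$|x(s,a)|(F_{sa}-1)=\eta\,\pi(a|s)\,x(s,a).$$
Since $\sum_a\pi(a|s)x(s,a)=0$, these terms sum to $-\eta pu$. For $a=a_s^*$,
$$|u|(F_{sa}-1)=-\eta(1-p)\frac{u}{1+\eta y}=-\eta(1-p)u+\frac{\eta^2(1-p)|u|}{1+\eta y}.$$
Adding the two contributions gives
$$\sum_a|x(s,a)|(F_{sa}-1)\le-\eta u+\frac{\eta^2}{1-\eta}|u|.$$
By (2), $u=W(s)-\gamma(P^*W)(s)$, and so $|u|\le W(s)+\gamma(P^*W)(s)$. The last display is therefore at most
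$$-\frac{\eta}{1-\eta}\Big((1-2\eta)W(s)-\gamma(P^*W)(s)\Big).$$
Multiply by $\beta_s/Z$ and sum over $s$. By (4) and (5),
$$\mathbb E\Big[\frac{\Psi'}{\Psi}\,\Big|\,\text{past}\Big]\le1-\frac{2\eta^2}{1-\eta}\cdot\frac{\langle q,W\rangle}{Z}. \tag{6}$$

*Step 4: a supermartingale.* The same unknown ratio appears in (3) and (6). Put $\kappa=2\eta^2=1/(8H^2)$ and $M=\Psi(1+\kappa)^N$, and let $M'$ be its value after the iteration. By (3), (5), and (6),
$$\mathbb E\Big[\frac{M'}{M}\,\Big|\,\text{past}\Big]\le\mathbb E\Big[\frac{\Psi'}{\Psi}\,\Big|\,\text{past}\Big]+\frac{\kappa}{1-\eta}\cdot\frac{\langle q,W\rangle}{Z}\le1 .$$
Hence the final value of $M$ in the frozen run has expectation at most $|A|$. If $N$ reaches $L$, that value is at least $(1+\kappa)^L$. Since $\ln(1+\kappa)\ge\kappa/(1+\kappa)\ge1/(9H^2)$,
$$\Pr(N\text{ reaches }L\text{ in the frozen run})\le|A|\,e^{-L/(9H^2)}\le\frac{\delta}{4n}.$$
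If some watched counter reaches $L$ in the ideal run, the first to do so also reaches $L$ in the frozen run. A union bound over the watched counters completes the proof. ∎

*Proof of Theorem 1.* Consider the ideal run on the event of Lemma 2. No optimal pair is removed, and every pair receives at most $L-1$ positive labels. Every pair also receives at most $L$ negative labels, because it is then removed. The total number of labels is less than $2nL$, so the loop exits at line 6 with $x=0$.

Applying (2) to the pairs $(s,a_s^*)$ gives $W=\gamma P^*W$, and hence $W=0$. Applying (2) again gives $\Delta(s,a)=0$ for every active pair. The active pairs are thus exactly the optimal pairs.

Run the actual and ideal algorithms with the same random variables. While they agree, Lemma 1 bounds the probability that they separate in the next iteration by $\delta'$. If $x=0$, both exit. They therefore agree throughout, except with probability $2nL\delta'=\delta/2$. The total failure probability is at most $\delta$.

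Every run has at most $2nL$ iterations, each with $O(K^2\log n)$ evaluations. Since $L=O(H^2\log(n/\delta))$ and $K=O(\log(nH/\delta))$, the bound follows. ∎

### Proof of Theorem 2

We may assume $T<n$. Let every $P_{sa}$ be uniform on $S$. Then $f(\pi)$ is a known linear form in $R\in\mathbb R^n$, and an optimal policy maximizes $R(s,\cdot)$ at every state.

Put $\theta=2\sqrt{\ln(12|A|)}$. Let $\mathbb P_0$ be the law of the algorithm's random seed and observations when $R\sim\mathcal N(0,I)$. For each pair $i$, let $\mathbb P_i$ be the corresponding law when $R\sim\mathcal N(\theta e_i,I)$.

By Gram–Schmidt orthogonalization, adding queries if necessary, we may assume that the observations are $\langle v_t,R\rangle$ for adaptively chosen orthonormal vectors $v_1,\dots,v_T$. Given the past, observation $t$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\theta v_t(i),1)$ under $\mathbb P_i$. The chain rule gives
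$$\sum_iD_{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\theta^2}{2}\,\mathbb E_0\sum_t\|v_t\|_2^2=\frac{\theta^2T}{2}.$$
Let $U_i$ be the event that the output policy uses the pair $i$. The average of $\mathbb P_0(U_i)$ over $i$ is $1/|A|\le1/2$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_i\mathbb P_i(U_i)\le\frac12+\sqrt{\frac{\theta^2T}{4n}}.$$

When $R\sim\mathcal N(\theta e_i,I)$, the pair $i$ is the unique optimal pair at its state, except with probability at most $|A|e^{-\theta^2/4}=1/12$. A $\frac13$-exact algorithm therefore has $\mathbb P_i(U_i)\ge7/12$ for every $i$. Hence $T\ln(12|A|)/n\ge1/144$. ∎

### Proof of Theorem 3

Let $d=|S|-1$ and $k=\lceil\log_{|A|}(8T^3)\rceil$. We may assume $B\le T$. Suppose for contradiction that $Bk<d$.

*The instances.* The states are $0,1,\dots,d$. State $0$ is absorbing and has zero reward. Draw $b\in A^d$ uniformly. Independently, draw numbers $p(j,a)$ uniformly from $(0,1)$, for $j\ge1$ and $a\in A$. From $(j,a)$ the process moves to a uniform state in $\{1,\dots,d\}$ with probability $p(j,a)$, and otherwise to $0$. For a parameter $\epsilon>0$, set
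$$R(j,a)=-\epsilon^j\,\mathbb I[a\ne b_j].$$
Then $V^*=0$, and $b_j$ is the unique optimal action at $j$.

For a policy $\pi$, define linear forms in $p$ by
$$\ell_t(\pi)=\frac1d\sum_{j\ge1}\sum_a\pi_t(a|j)\,p(j,a).$$
The probability of being at state $j\ge1$ at time $t$ is $|S|^{-1}\prod_{\tau<t}\ell_\tau(\pi)$. Consequently,
$$f(\pi)=-\sum_{j=1}^d\epsilon^jC_j(\pi),\qquad C_j(\pi)=\frac1{|S|}\sum_{t\ge0}\gamma^t\big(1-\pi_t(b_j|j)\big)\prod_{\tau<t}\ell_\tau(\pi).$$
The quantity $C_j(\pi)$ depends on $b$ only through $b_j$. It is analytic in $p$ on $\|p\|_\infty<1/\gamma$, and its $t$-th term is homogeneous of degree $t$.

*Witnesses.* Policies that agree on the states $1,\dots,d$ at all times are always tied, and we identify them. For distinct policies $\pi,\pi'$, let $t$ be the first time at which they differ. Call the rule $\zeta=\pi_{t+1}$ the *witness* of the pair. It does not depend on $b$. We claim that
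$$\zeta(b_j|j)<1\quad\Longrightarrow\quad C_j(\pi)\ne C_j(\pi')\ \text{ for almost every }p. \tag{7}$$
Indeed, the homogeneous part of degree $t+1$ of the difference is a nonzero polynomial times
$$\alpha\,\ell_t(\pi)-\alpha'\ell_t(\pi'),$$
where $\alpha=1-\zeta(b_j|j)>0$ and $\alpha'=1-\pi'_{t+1}(b_j|j)$. The coefficients of each linear form sum to one. If this expression vanished identically, we would have $\alpha=\alpha'$ and then $\ell_t(\pi)=\ell_t(\pi')$, contrary to the choice of $t$. A nonzero real-analytic function has a null zero set, which proves (7).

*The limiting run.* Fix the algorithm's random seed. There are finitely many possible sequences of rankings, so the algorithm can submit only finitely many different policies. Fix $p$ outside the null sets in (7) for all pairs of these policies, all $j$, and all $b$.

For all sufficiently small $\epsilon$ and every $b$, these policies are ranked lexicographically by $(C_1,\dots,C_d)$, smaller being better. Call the run that receives these lexicographic rankings the *limiting run*.

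*One block per batch.* Let block $r$ consist of the states $(r-1)k+1,\dots,rk$. Call batch $r$ *good* if every pair of distinct policies submitted in the first $r$ batches has a witness with $\zeta(b_j|j)<1$ for some $j$ in block $r$. By (7), the ranking after a good batch $r$ is decided by $C_1,\dots,C_{rk}$.

Let $G_r$ be the event that the first $r$ batches of the limiting run are good. By induction, $b_1,\dots,b_{rk}$ determine whether $G_r$ holds and, when it does, all feedback through batch $r$.

Condition on values of $b_1,\dots,b_{(r-1)k}$ for which $G_{r-1}$ holds. The policies in the first $r$ batches are then fixed, while $b$ is still uniform on block $r$. A fixed witness gives probability one to $b_j$ throughout this block with probability at most $|A|^{-k}$. There are at most $T^2$ ordered pairs, so
$$\Pr(G_B\text{ fails})\le BT^2|A|^{-k}\le\frac18 .$$
On $G_B$, the output is determined by $b_1,\dots,b_{Bk}$. Since $Bk<d$, it matches $b_d$ with probability $1/|A|\le1/2$. The limiting run thus succeeds with probability at most $5/8$.

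By dominated convergence over the seed, $p$, and $b$, the success probability of the actual run tends to that of the limiting run as $\epsilon\to0$. It is therefore below $2/3$ for some $\epsilon>0$, and hence below $2/3$ on some fixed instance. This contradicts $\frac13$-exactness. ∎

### Proof of Corollary 1

The sequential bounds are Theorems 1 and 2. If each batch contains at least $m$ policies, there are at most $T/m$ batches. Theorem 3 then gives
$$T\,\lceil\log_{|A|}(8T^3)\rceil\ge m(|S|-1).$$
If $T\ge m|S|$, the claim holds. Otherwise the logarithmic factor is $O(\log(m|S|))$, and the claim follows from this inequality. ∎
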